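# Uniqueness and Multiplicity of Equilibria in Asymmetric Information Acquisition Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a game in which $n$ agents control Poisson clocks to acquire $M$ ordered locks before a deadline, without observing each other's progress. For linear search costs, Singh and Kavitha found a threshold Nash equilibrium and stated that it is unique among threshold strategies. We determine all Nash and correlated equilibria of their game, with no restriction to thresholds. This gives a necessary and sufficient condition for uniqueness, which can fail even for identical agents.

We then allow convex costs. Assume that the first-lock rewards are positive and that the first-lock costs satisfy a regularity condition, met by all strongly convex costs and all powers greater than one. Then an equilibrium exists. For any $n$, $M$ and deadline, its first-lock policies are unique in each of three cases: the agents are of at most two types; the first-lock costs have convex cube roots; or they have convex square roots and the agents' values of the first lock are proportional as functions of time. An example with three agents shows that the bound of two types is sharp.

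## I. Introduction

We consider the acquisition games of Singh and Kavitha [1], which descend from the competition model of Altman [3]. Each agent searches for a sequence of locks and pays for the intensity of its search. It finds out whether a lock is still available only when it reaches that lock.

Kavitha, Maheshwari and Altman [2] found threshold equilibria for two agents and at most two locks. They left uniqueness among all strategies open, even for one lock. Singh and Kavitha [1] treated $n$ agents and $M$ locks. They showed that some best response is always given by $M$ time thresholds. Their main equilibrium result [1, Theorem 7] states that the game restricted to such strategies has a unique Nash equilibrium (NE), described by a fixed point equation. Both papers assume linear costs.

We strengthen this theorem in two directions.

- **Linear costs.** Theorem 1 lists all pure, mixed and correlated equilibria of the unrestricted game and says exactly when there is only one. In that case the equilibrium is obtained by at most $2n$ rounds of eliminating policies that are never best responses. The theorem also corrects [1]. The profile found there is always an NE, but it can belong to a continuum of threshold equilibria. The strict concavity used in [1] to invoke Rosen's theorem [7] does not hold in general.
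- **Convex costs.** The optimal rate now depends on the future effort of the opponents as well as on their past effort, and threshold policies no longer suffice. For regular first-lock costs and positive first-lock rewards, Theorem 2 proves existence and gives three sufficient conditions for uniqueness. None of them limits the number of agents or the deadline. Theorem 3 shows that regularity alone is not enough once there are three types of agents.

Related models appear in economics. Halac, Kartik and Liu [4] study contests with hidden successes, identical agents and linear costs. Reinganum [5] studies a race with quadratic costs in which spending ends at the first success of any firm. Whitmeyer [6] lets firms choose the law of their breakthrough time at a convex cost. We know of no earlier uniqueness theorem for the game of [1] with nonlinear costs.

Our approach starts from the reduction to the first lock, which is due to [1], [2]. For two types we use the theory of totally positive differential systems of Schwarz [8]; see also [9]. For many types we combine a global inversion theorem with either an invariant polytope for a Riccati equation or a quadratic identity. The identity is in the spirit of the monotonicity argument of Lasry and Lions [10].

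## II. Problem statement

There are $n\ge2$ agents, $M\ge 1$ ordered locks and a deadline $T<\infty$. Agent $i$ contacts its next lock at the ring of a Poisson clock, whose rate it chooses in $[0,\beta_i]$ with $\beta_i>0$. The clocks are independent.

**Information structure:** An agent observes only its own contacts and whether it was first. As in [1], an agent that is late at the first lock stays silent afterwards. The winner of the first lock is therefore unopposed at the later locks.

**Strategy:** A *policy* is a measurable rate function, defined up to null sets. A strategy of agent $i$ consists of a first-lock policy $a_i$ on $[0,T]$ and, for each $k\ge2$, a jointly measurable family of policies $a^i_k(\cdot\,;s)$ on $[s,T]$. Here $s$ is the time at which lock $k-1$ was acquired. Put
$$x_i(t)=\int_0^t a_i(s)\,ds,\qquad \eta_i(t)=\exp\Big(-\sum_{m\ne i}x_m(t)\Big).$$
Thus $\eta_i(t)$ is the probability that no opponent has reached the first lock by time $t$.

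**Rewards/Costs:** Acquiring lock $k$ pays $c^i_k\ge0$. Searching for it at rate $a$ costs $C^i_k(a)$ per unit time. A *cost* always means a continuous, convex, nondecreasing function on $[0,\beta_i]$ that vanishes at $0$. We abbreviate $C_i=C^i_1$. For a reward function $g$ and a cost $C$, let
$$J(s,a;g,C)=\int_s^T\big(g(t)a(t)-C(a(t))\big)\,e^{-\int_s^t a}\,dt. \tag{1}$$

**Game formulation:** Set $\psi^i_{M+1}=0$ and
$$\psi^i_k(s)=J\big(s,a^i_k(\cdot\,;s);\,c^i_k+\psi^i_{k+1},\,C^i_k\big),\qquad 2\le k\le M.$$
The utility of agent $i$ is $\phi^i=J\big(0,a_i;(c^i_1+\psi^i_2)\eta_i,C_i\big)$. The game of [1] is the case $C^i_k(a)=\nu a$ with $\nu>0$.

Let $\Upsilon^i_k(s)$ be the supremum of $\psi^i_k(s)$ over strategies. The value of winning the first lock at time $t$ is $V_i(t)=c^i_1+\Upsilon^i_2(t)$. In the *reduced game*, each agent chooses an arbitrary first-lock policy and receives
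$$U_i(a)=J(0,a_i;g_i,C_i),\qquad g_i=V_i\eta_i. \tag{2}$$

The later locks are one-person problems, whose solutions are all described in Section III. Lemma 2 shows that the equilibria of the game are those of the reduced game followed by optimal continuations. We therefore describe and count equilibria by their first-lock policies.

Policies form a compact metric space under uniform convergence of $x_i$. A *belief* is a probability law on the opponents' policies. A *correlated equilibrium* is a law on profiles under which, almost surely, each $a_i$ is a best response to the conditional law of the other policies given $a_i$. Mixed NE are the correlated equilibria that are product laws.

### A. Important results

*Threshold policy:* $\Gamma_\theta$ is the policy with full rate on $[0,\theta]$ and rate zero afterwards. The fixed point equation of [1] is
$$\theta_i=\inf\{t\in[0,T]:g_i^*(t)\le\nu\},\qquad g_i^*(t)=V_i(t)\,e^{-\sum_{m\ne i}\beta_m(t\wedge\theta_m)}, \tag{3}$$
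with $\inf\emptyset=T$. For a solution of (3), define the set of *indifferent agents*
$$D=\{i:\ \theta_i<T,\ g_i^*(T)=\nu\}.$$

**Theorem 1 [Linear costs].** *Let all costs equal $\nu a$. Then (3) has exactly one solution, and the following hold.*

1. *The pure NE are exactly the profiles in which each agent $i$ uses $\Gamma_{\theta_i}$, except that at most one agent $i\in D$ may use arbitrary rates after $\theta_i$.*
2. *A law on profiles is a correlated equilibrium if and only if it is concentrated on pure NE. All equilibria give the same utilities.*
3. *The equilibrium is unique if and only if $D=\emptyset$. In that case it is the only profile left after $2n$ rounds of removing the policies that are not best responses to any belief on the remaining ones.*
4. *If $M\ge2$ and $c^i_2>\nu$ for all $i$, then $D=\emptyset$.*

*Regular cost:* A cost $C$ is regular if, for every $p>0$, the function $a\mapsto ap-C(a)$ has a unique maximizer $A(p)$, and $A$ is locally Lipschitz on $(0,\infty)$. Strongly convex costs are regular, and so are positive multiples of $a^\gamma$ with $\gamma>1$. The cost $\nu a$ is not.

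*Type:* Two agents have the same type if they have the same triple $(V_i,C_i,\beta_i)$.

**Theorem 2 [Convex costs].** *Suppose that $c^i_1>0$ and $C_i$ is regular for every $i$. Then a pure NE exists, and every mixed NE is pure. The NE is unique under any one of the following conditions:*

- *(a) there are at most two types;*
- *(b) every $C_i^{1/3}$ is convex;*
- *(c) every $C_i^{1/2}$ is convex, and $V_1,\dots,V_n$ are constant multiples of one function.*

For power costs, (b) allows arbitrary heterogeneity and any exponents $\gamma_i\ge3$. Condition (c) allows any exponents $\gamma_i\ge2$, so it includes quadratic costs. Its proportionality assumption always holds when $M=1$. It also holds for any $M$ when the agents differ only in their first-lock costs.

**Theorem 3 [Three types].** *There is a game with $n=3$, $M=1$, positive rewards and regular costs that has at least two pure NE.*

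Theorems 1 and 2 are proved in Section IV, and Theorem 3 in Section V.

## III. Best responses

Every stage of a best response is a problem of the form (1). For a cost $C$ on $[0,\beta]$, put
$$H(p)=\max_{0\le a\le\beta}\,\big(ap-C(a)\big).$$
This function is nonnegative, convex and $\beta$-Lipschitz, with $H(0)=0$. If $C$ is regular, then $H'=A$ on $(0,\infty)$.

**Lemma 1.** *Let $g\ge0$ be continuous and nonincreasing. Let $w$ solve*
$$w'=-H(g-w),\qquad w(T)=0, \tag{4}$$
*and put $p=g-w$.*

- *(i) $w(s)=\max_aJ(s,a;g,C)$. A policy is optimal if and only if $a(t)$ attains the maximum in $H(p(t))$ for almost every $t\ge s$.*
- *(ii) $e^{-\beta T}g\le p\le g$.*
- *(iii) Let $C(a)=\nu a$. A policy is optimal if and only if $a=\beta$ a.e. on $\{g>\nu\}$ and $a=0$ a.e. on $\{g<\nu\}$. Moreover, $w'<0$ on $\{g>\nu\}$ and $w=0$ elsewhere.*

**Proof** is in the Appendix. ∎

Since $U_i$ is affine in $\eta_i$, the lemma gives all best responses to any belief, on taking $g=V_i\,\mathbb E[\eta_i]$.

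Say that a strategy *continues optimally* if $\psi^i_2=\Upsilon^i_2$ a.e. on $\{a_i>0\}$.

**Lemma 2.** *For $2\le k\le M$, the function $\Upsilon^i_k$ solves (4) with $g=c^i_k+\Upsilon^i_{k+1}$ and $C=C^i_k$. In particular, $V_i$ is nonincreasing and Lipschitz. If a strategy continues optimally, then $\phi^i=U_i$. Otherwise it is strictly dominated by a strategy with the same first-lock policy that continues optimally.*

**Proof** is in the Appendix. ∎

**Remark:** By Lemma 1, the optimal policy at lock $k\ge2$ is itself unique if $C^i_k$ is regular and $c^i_k>0$. It is also unique if all costs equal $\nu a$ and $c^i_k\ne\nu$. In the latter case $\Upsilon^i_{k+1}$ decreases strictly until it vanishes, so $c^i_k+\Upsilon^i_{k+1}$ equals $\nu$ at most once.

Conditions (b) and (c) of Theorem 2 bound the sensitivity of the optimal rate.

**Lemma 3.** *Let $\gamma\ge2$ and let $C^{1/\gamma}$ be convex. Then $C$ is regular, and for $0<p<\tilde p$,*
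$$C(A(p))\le\frac{pA(p)}{\gamma},\qquad 0\le\frac{A(\tilde p)-A(p)}{\tilde p-p}\le\frac{\gamma}{\gamma-1}\,\frac{C(A(p))}{p^2}. \tag{5}$$

**Proof** is in the Appendix. ∎

## IV. Reduced game

We treat (2) as a game with given functions $V_i$, and record in each proof the properties of $V_i$ that are used. This lets us apply the results when the policies of some agents are held fixed.

### A. Proof of Theorem 1

We use only that each $V_i\ge0$ is continuous, strictly decreasing up to some time in $[0,T]$, and constant afterwards. This holds by Lemmas 1(iii) and 2.

*Solving (3).* Start with all agents searching at full rate. Stop each agent at the first time its $g_i$ is at most $\nu$, or at $T$. There are at most $n$ stopping times, and $g_i(t)$ depends only on the stops before $t$. Hence this procedure is well defined and solves (3).

Suppose that $\theta\ne\theta'$ are two solutions. Let $t$ be the least value of $\theta_i\wedge\theta_i'$ over the indices with $\theta_i\ne\theta'_i$, say $t=\theta_i<\theta_i'$. The two versions of $g_i^*$ agree on $[0,t]$, and $g_i^*(t)\le\nu$ because $t<T$. This gives $\theta_i'\le t$, a contradiction.

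Put $\hat\theta=\max_i\theta_i$. If $g_i^*(t)=\nu$ for some $t>\theta_i$, then both nonincreasing factors of $g^*_i$ are constant on $[\theta_i,t]$, and hence on $[\theta_i,T]$. Consequently:

- if $i\in D$, then $\theta_i=\hat\theta$, and on $[\hat\theta,T]$ the function $V_i$ is constant and $g_i^*=\nu$;
- if $i\notin D$, then $g_i^*<\nu$ on $(\theta_i,T]$.

If $c^i_2>\nu$, then $V_i$ is strictly decreasing by Lemma 1(iii), so $i\notin D$. This proves part 4.

*Elimination.* Let $t_1<\dots<t_L$ be the distinct values of the $\theta_i$. We claim that after $2l$ rounds, every remaining policy of an agent with $\theta_i\le t_l$ satisfies
$$a_i=\beta_i\ \text{ on }[0,\theta_i],\qquad a_i=0\ \text{ on }(\theta_i,T]\ \text{ if } i\notin D. \tag{6}$$

Assume the claim for $l-1$; for $l=1$ there is nothing to assume. Each agent $m$ with $\theta_m<t_l$ then uses $\Gamma_{\theta_m}$. Let $\underline g_i$ be the function $g_i$ obtained when all the other agents use full rate throughout. On the remaining profiles $g_i\ge\underline g_i$, and $\underline g_i=g_i^*$ on $[0,t_l]$.

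If $\theta_i=t_l$, then $\underline g_i>\nu$ on $[0,t_l)$. If $\theta_i>t_l$, then $\underline g_i>\nu$ on $[0,t_l+\delta]$ for some $\delta>0$. By Lemma 1(iii), round $2l-1$ forces full rate on these intervals.

Now fix $i$ with $\theta_i=t_l$, and consider the profiles that remain.

- If $l<L$, then $g_i(t_l)=g_i^*(t_l)\le\nu$, and some opponent uses full rate on $[t_l,t_l+\delta]$. Hence $g_i<\nu$ on $(t_l,T]$.
- If $l=L$, then $g_i\le g_i^*$. Hence $g_i<\nu$ on $(t_l,T]$ unless $i\in D$.

By Lemma 1(iii), round $2l$ gives (6), and the claim follows. The same induction, applied to conditional laws, shows that (6) holds almost surely for all agents in any correlated equilibrium.

*The remaining profiles.* Let $a$ satisfy (6) for all $i$. Then $g_i=g_i^*$ on $[0,\hat\theta]$, and $g_i\le g_i^*$ everywhere. So $\Gamma_{\theta_i}$ is a best response, and its utility $U_i^*$ does not depend on $a$. Moreover,
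$$U_i(a)=U_i^*-\ell_i(a),\qquad \ell_i(a)=\int_{\theta_i}^T(\nu-g_i)\,a_i\,e^{-x_i}\,dt\ge0 .$$
Thus $a$ is an NE if and only if every $\ell_i(a)$ vanishes.

If at most one agent searches after $\hat\theta$, all $\ell_i$ vanish, because that agent has $g_i=g_i^*=\nu$ there. Suppose instead that two agents $i,j$ search after $\hat\theta$. Put $s_m=\inf\{t:x_m(t)>x_m(\hat\theta)\}$ and assume $s_i\le s_j$. Then $g_j<\nu$ on $(s_j,T]$, so $\ell_j>0$. This proves part 1, and part 3 follows because $L\le n$.

In a correlated equilibrium, the deviation to $\Gamma_{\theta_i}$ gives $\mathbb E[\ell_i]=0$. Hence almost every profile is a pure NE, with utilities $U_i^*$. Conversely, any law concentrated on pure NE is a correlated equilibrium. This proves part 2. ∎

### B. Proof of Theorem 2: existence and two types

From here on we use only that each $V_i$ is positive, nonincreasing and Lipschitz, and that each $C_i$ is regular. Write $r_i=-V_i'/V_i$, which is bounded and nonnegative.

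By Lemma 1(i) and (ii), the best response to any belief is unique. Hence every mixed NE is pure. The same lemma shows that the NE correspond to the solutions of
$$x_i'=A_i(p_i),\qquad w_i'=-H_i(p_i),\qquad p_i=g_i-w_i>0,\qquad g_i=V_ie^{-\sum_{m\ne i}x_m} \tag{7}$$
with $x(0)=0$ and $w(T)=0$. Along any solution of (7), put
$$a_i=A_i(p_i),\qquad b_i=r_i+\sum_{m\ne i}a_m,$$
so that $g_i'=-b_ig_i$.

**Lemma 4.** *For each $z\in\mathbb R^n$, the system (7) has a unique solution on $[0,T]$ with $x(T)=z$ and $w(T)=0$. This solution is locally Lipschitz in $z$, uniformly in $t$. The map $F(z)=x(0)$ has a zero. If $F$ is locally injective, the zero is unique.*

**Lemma 5.** *Let $K(t)$ be a bounded measurable tridiagonal $4\times4$ matrix with nonnegative off-diagonal entries. Suppose that $y'=Ky$ and*
$$y_1(0)=y_2(0),\qquad y_3(0)=y_4(0),\qquad y_1(T)=y_4(T)=0.$$
*Then $y\equiv0$.*

**Proofs** are in Appendix R. ∎

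Lemma 4 gives existence. To prove (a), split the agents into two nonempty groups of sizes $n_1,n_2$, each containing a single type. We first show that at most one NE prescribes a common policy within each group.

Take two such NE, mark the second with tildes, and let $\Delta$ denote the second minus the first. Let $i\in\{1,2\}$ index the groups, and put $j=3-i$. Write $P_i=\Delta p_i$ and $W_i=-\Delta w_i$, so that $\Delta g_i=P_i-W_i$. By regularity there are bounded measurable functions $h_i,\bar a_i\ge0$ with
$$\Delta a_i=h_iP_i,\qquad \Delta H_i(p_i)=\bar a_iP_i.$$
Since $(\Delta g_i)'=-b_i\Delta g_i-\tilde g_i\Delta b_i$, we get
$$W_i'=\bar a_iP_i,\qquad P_i'=b_iW_i+\big(\bar a_i-b_i-(n_i-1)\tilde g_ih_i\big)P_i-n_j\tilde g_ih_jP_j .$$

Thus $y=(W_1,P_1,-P_2,-W_2)$ solves a tridiagonal system with nonnegative off-diagonal entries. The identities $\Delta g_i(0)=0$ and $\Delta w_i(T)=0$ are the boundary conditions of Lemma 5. Hence the two NE coincide. In particular, every two-agent reduced game with these properties has a unique NE.

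Now take any NE and two agents $i,j$ of the same type, and hold the other policies fixed. Then $(a_i,a_j)$ is an NE of the two-agent game in which both agents have the value function $V_i\exp(-\sum_{m\ne i,j}x_m)$. This function is positive, nonincreasing and Lipschitz. By symmetry $(a_j,a_i)$ is also an NE, so $a_i=a_j$. This proves (a). ∎

### C. Completing the proof of Theorem 2

Take $\gamma=3$ in case (b) and $\gamma=2$ in case (c). By Lemma 4, it suffices to show that $F$ is locally injective. Since $A_i$ need not be differentiable, we linearize by compactness.

Suppose that $z^l\ne\tilde z^l$ both tend to $z$ and that $F(z^l)=F(\tilde z^l)$. Divide the differences of the corresponding $x,w,p$ by $|\tilde z^l-z^l|$, and call the results $\xi^l,\zeta^l,\pi^l$. They are uniformly bounded by Lemma 4, and
$$(\xi_i^l)'=h^l_i\pi^l_i,\qquad(\zeta_i^l)'=-\bar a_i^l\pi_i^l.$$
Here $h^l_i$ and $\bar a^l_i$ are difference quotients of $A_i$ and $H_i$. Where the two arguments coincide, we take them to be $0$ and the value of $A_i$, respectively.

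Let $a_i,p_i,g_i,b_i$ refer to the solution with terminal point $z$. Then $\bar a^l_i\to a_i$ uniformly. Along a subsequence, $\xi^l\to\xi$ and $\zeta^l\to\zeta$ uniformly, and $h^l\to h$ weak-$*$ in $L^\infty$. Put $u_i=\sum_{m\ne i}\xi_m$. Then $\pi_i^l\to\pi_i:=-g_iu_i-\zeta_i$ uniformly, and therefore
$$\xi_i'=h_i\pi_i,\qquad\zeta_i'=-a_i\pi_i,\qquad \xi(0)=0,\qquad\zeta(T)=0,\qquad|\xi(T)|=1 .$$
The bound (5) passes to the limit and gives $0\le h_i\le\frac{\gamma}{\gamma-1}C_i(a_i)/p_i^2$.

Introduce the normalized variables
$$\rho_i=\frac{p_i}{g_i},\quad\sigma_i=1-\rho_i,\quad\omega_i=-\frac{\zeta_i}{g_i},\quad v_i=\frac{\pi_i}{p_i},\quad e_i=h_ip_i,\quad f_i=\frac{C_i(a_i)}{p_i}.$$
Here $\rho_i$ is bounded away from zero and $\sigma_i(T)=0$. Using $H_i(p_i)=p_i(a_i-f_i)$, we obtain
$$\begin{aligned}\xi_i'&=e_iv_i, & \omega_i&=u_i+\rho_iv_i,\\ \omega_i'&=a_i\rho_iv_i+b_i\omega_i,\qquad & \sigma_i'&=b_i\sigma_i-(a_i-f_i)\rho_i,\end{aligned} \tag{8}$$
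where
$$0\le e_i\le\frac{\gamma}{\gamma-1}f_i,\qquad 0\le f_i\le\frac{a_i}{\gamma}. \tag{9}$$

**Lemma 6.** *Suppose that $\gamma=3$, or that $\gamma=2$ and $r_1=\dots=r_n$. Under (9), every solution of (8) with $\xi(0)=0$ and $\omega(T)=0$ has $\xi(T)=0$.*

**Proof** is in Appendix R. ∎

Proportional $V_i$ have equal $r_i$, so the lemma applies in both cases. It contradicts $|\xi(T)|=1$, and Theorem 2 is proved. ∎

## V. Examples

### A. A continuum of threshold equilibria

Take $M=1$ and identical agents with reward $c>\nu$, maximal rate $\beta$ and cost $\nu a$. Suppose that
$$\theta:=\frac{\log(c/\nu)}{(n-1)\beta}<T.$$
Then $\theta_i=\theta$ solves (3), and every agent belongs to $D$. By Theorem 1, the profile $(\Gamma_{\theta'},\Gamma_\theta,\dots,\Gamma_\theta)$ is an NE for every $\theta'\in[\theta,T]$. So the uniqueness statement of [1, Theorem 7] needs the condition $D=\emptyset$.

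### B. Proof of Theorem 3

The example works as follows. A little extra early effort by agent 1 drives agent 2 out, and agent 3 then searches for a long time. Waiting becomes unattractive for agent 1, which justifies its early effort.

For small $\mu>0$, set
$$T=\mu^{-2},\qquad\beta_2=2,\qquad\beta_3=1,\qquad c^1_1=1,\qquad c^2_1=e^{(1+\mu)/6},\qquad c^3_1=e^{(2+\mu)/6}.$$
Put $\tau=1/20$, $d=\tau^2/2$ and $\beta_1=\mu+\tau$. We will choose the costs so that each of the two policies
$$\alpha^0(t)=\mu,\qquad\alpha^1(t)=\mu+(\tau-t)^+$$
is used by agent 1 in some NE.

*Step 1: linear costs for agents 2 and 3.* Fix $a_1=\alpha^k$ with $k\in\{0,1\}$, and give agents 2 and 3 the cost $a$. They play a reduced game with the strictly decreasing values $c^i_1e^{-x_1}$. By Section IV-A its NE is unique. For $k=0$, equation (3) gives $\theta_2=\theta_3=1/6$. For $k=1$ and small $\mu$, it gives
$$\theta_2=\frac16-\frac d{1+\mu}>\frac17,\qquad\theta_3=\frac16+\frac{d(1-\mu)}{\mu(1+\mu)}<T .$$

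Let $g^k=e^{-x_2-x_3}$ be the resulting reward function of agent 1, and put
$$p^k(t)=g^k(t)-\int_t^T\mu e^{-\mu(s-t)}g^k(s)\,ds.$$
Then $0<p^k\le g^k$ and $(p^k)'=(g^k)'+\mu p^k$.

For $t\ge1/6$ we have $p^0(t)\le e^{-1/2}$. For $t\le1/6$ we have $p^0(t)\le1-e^{-1/2}(1-e^{-\mu(T-1/6)})$. Also $g^1(s)\le e^{-(s\wedge\theta_3)}$, so
$$p^1(\tau)\ge e^{-3/20}-\mu-e^{-\theta_3}.$$
As $\mu\to0$, both $\mu T$ and $\theta_3$ tend to infinity. We may therefore fix $\mu<1$ so that
$$\max_t p^0(t)<0.7,\qquad p^1(\tau)>0.8 . \tag{10}$$

*Step 2: regular costs for agents 2 and 3.* Replace their cost by $a+\varepsilon a^2$. For each $k$, their two-agent game has an NE by Section IV-B. The policy spaces are compact, the utilities with linear costs are continuous, and the perturbation changes utilities by at most $4\varepsilon T$. So every limit point as $\varepsilon\to0$ is the unique NE of Step 1. Hence $x_2,x_3$ converge uniformly, and (10) persists for small $\varepsilon$.

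On $[0,1/8]$, for $i=2,3$ and small $\varepsilon$, the function $g_i-1$ is bounded below by a positive constant independent of $\varepsilon$. Since the cost is at least $a$, we have $w_i\le(g_i-1)(1-e^{-2T})$ there. Thus $p_i-1\ge(g_i-1)e^{-2T}\ge4\varepsilon$ for small $\varepsilon$, and both agents use full rate on $[0,1/8]$.

Fix such an $\varepsilon$, and let $g^k,p^k$ now refer to these equilibria. Then $g^1(t)=e^{-3t}$ on $[0,1/8]$. Put $p_*=p^1(\tau)$. The function $p^1$ decreases on $[\tau,1/8]$ and is at most $e^{-3/8}<0.7$ afterwards. Therefore
$$p^0<p_*\ \text{ on }[0,T],\qquad p^1\le p_*\ \text{ on }[\tau,T]. \tag{11}$$

*Step 3: the cost of agent 1.* On $[0,\tau]$, solve the linear system
$$q'=\chi-3e^{-3t},\qquad\chi'=\alpha^1q',\qquad q(\tau)=p_*,\qquad\chi(\tau)=\mu p_* .$$
We have $q'(\tau)<0$ and $q''=\alpha^1q'+9e^{-3t}$. Hence $q'e^{-\int_0^t\alpha^1}$ is increasing, and $q'<0$ on $[0,\tau]$.

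We can thus define a nondecreasing Lipschitz function $A_1$ by
$$A_1=\mu\ \text{ on }(0,p_*],\qquad A_1(q(t))=\alpha^1(t)\ \text{ for }t\in[0,\tau],\qquad A_1=\beta_1\ \text{ on }[q(0),\infty).$$
Let $H_1(p)=\int_0^{p^+}A_1$, and let $C_1(a)=\sup_p(ap-H_1(p))$ for $a\in[0,\beta_1]$. By convex duality, $C_1$ is a regular cost whose associated functions are $H_1$ and $A_1$. Also $\chi=H_1(q)$, since the two sides agree at $\tau$ and have the same derivative.

In terms of $p$, equation (4) reads $p'=g'+H_1(p)$ with $p(T)=g(T)$. By (11), its solution for $g=g^0$ is $p^0$. Its solution for $g=g^1$ equals $q$ on $[0,\tau]$ and $p^1$ on $[\tau,T]$. By Lemma 1, the best responses of agent 1 are $\alpha^0$ and $\alpha^1$, respectively. Both profiles are NE, and they are distinct. ∎

## Conclusions

With linear costs, we found all equilibria of the acquisition game and the exact condition for uniqueness. With regular convex costs and positive first-lock rewards, uniqueness always holds for two types of agents and can fail for three. It holds for any number of types under the curvature conditions (b) or (c) of Theorem 2. We do not claim that the exponents in these conditions are optimal. In particular, we have not settled uniqueness for quadratic costs when there are three or more types and the functions $V_i$ are not proportional.

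## Appendix

**Proof of Lemma 1:** Since $H$ is Lipschitz and nonnegative, (4) has a unique solution, which is nonnegative and nonincreasing. For a policy $a$, put $y(t)=e^{-\int_s^ta}$. Then $(wy)'=-(H(p)+aw)y$, so
$$w(s)-J(s,a;g,C)=\int_s^T\big(H(p)-ap+C(a)\big)\,y\,dt.$$
The integrand is nonnegative, and it vanishes exactly where $a$ is a maximizer. The smallest maximizer is monotone in $p$, so it gives a measurable optimal policy. This proves (i).

Since $g$ is nonincreasing and $C\ge0$, part (i) gives $w\le(1-e^{-\beta T})g$. This proves (ii). For $C(a)=\nu a$, it gives
$$0\le w\le(1-e^{-\beta T})(g-\nu)^+.$$
Hence $p-\nu$ has the same sign as $g-\nu$. Since $H(p)=\beta(p-\nu)^+$, part (iii) follows. ∎

**Proof of Lemma 2:** The functional $J$ is monotone in $g$. The optimality condition in Lemma 1 does not depend on the starting time, so one policy, restricted to $[s,T]$, is optimal for every $s$. Backward induction on $k$ now gives the first assertion, together with a continuation for which $\psi^i_k=\Upsilon^i_k$ for all $k\ge2$. For any strategy,
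$$\phi^i=U_i-\int_0^T(\Upsilon^i_2-\psi^i_2)\,\eta_i\,a_i\,e^{-x_i}\,dt.$$
The remaining assertions follow because $\eta_i>0$. ∎

**Proof of Lemma 3:** Write $C=R^\gamma$, with $R$ convex and nondecreasing. The concave function $ap-C(a)$ is strictly increasing on $\{R=0\}$ and strictly concave on $\{R>0\}$. So its maximizer $a=A(p)$ is unique. Also $A=H'$ is nondecreasing.

The first bound in (5) is trivial if $R(a)=0$. Otherwise $a>0$, and optimality gives $C'_-(a)\le p$. Since $R(a)\le aR'_-(a)$, we get $\gamma C(a)\le aC'_-(a)\le ap$.

For the second bound, assume that $\tilde a=A(\tilde p)>a$, and put $\lambda=R'_+(a)$. Optimality gives $p\le\gamma R(a)^{\gamma-1}\lambda$. Hence $R(a)>0$ and $\lambda/R(a)\ge p/(\gamma C(a))$. Optimality at $\tilde a$, convexity of $R$ and Bernoulli's inequality give
$$\tilde p\ge\gamma R(\tilde a)^{\gamma-1}\lambda\ge p\Big(1+\frac{\lambda(\tilde a-a)}{R(a)}\Big)^{\gamma-1}\ge p+\frac{(\gamma-1)p^2}{\gamma C(a)}(\tilde a-a).$$
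This proves (5), which implies that $A$ is locally Lipschitz. ∎

## Appendix R: Reduced game

**Proof of Lemma 4:** The right side of (7) is continuous in $t$ and locally Lipschitz in $(x,w)$ on the set where all $p_i>0$. This set contains the terminal point. Along the backward solution,
$$z_i-\beta_iT\le x_i\le z_i,\qquad w_i\ge0,\qquad p_i'=g_i'+H_i(p_i)\le\beta_ip_i.$$
Hence $g_i(T)e^{-\beta_iT}\le p_i\le g_i$. The solution therefore stays in a compact subset of the domain, locally uniformly in $z$. It extends to $[0,T]$, and Gronwall's inequality gives the Lipschitz dependence.

The continuous map $z\mapsto z-F(z)$ takes its values in $\prod_i[0,\beta_iT]$. By Brouwer's theorem it has a fixed point, which is a zero of $F$. The same bound shows that $F$ is proper.

If $F$ is locally injective, then it is a local homeomorphism by invariance of domain. A proper local homeomorphism of $\mathbb R^n$ into itself is a homeomorphism onto $\mathbb R^n$ [11]. So the zero is unique. ∎

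**Proof of Lemma 5:** We use the argument with minors from [8], [9]. Let $\hat y$ and $\check y$ be the solutions starting at $(1,1,0,0)$ and $(0,0,1,1)$. Then $y$ is a linear combination of them. The minors $m_{kl}=\hat y_k\check y_l-\hat y_l\check y_k$ satisfy
$$m_{kl}'=\sum_jK_{kj}m_{jl}+\sum_jK_{lj}m_{kj}.$$

Since $K$ is tridiagonal and $m_{kk}=0$, the six minors with $k<l$ solve a linear system with nonnegative off-diagonal coefficients. They are nonnegative at time $0$, so they remain nonnegative. In particular $m_{14}'\ge(K_{11}+K_{44})m_{14}$, and $m_{14}(0)=1$ gives $m_{14}(T)>0$. Hence only the zero combination has $y_1(T)=y_4(T)=0$. ∎

**Proof of Lemma 6, for $\gamma=2$ and $r_i=r$:** Put $S=\sum_i\xi_i$ and $\Lambda=r+\sum_ia_i$. Then $S=u_i+\xi_i$ and $\Lambda=a_i+b_i$ for every $i$. Define
$$Q=\sum_i\Big(\omega_i\xi_i+\tfrac12\sigma_i\xi_i^2\Big)-\tfrac12S^2 .$$
From (8),
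$$\begin{aligned}
(\omega_i\xi_i)'-\Lambda\omega_i\xi_i&=-a_iu_i\xi_i+(u_i+\rho_iv_i)e_iv_i,\\
(\tfrac12\sigma_i\xi_i^2)'-\tfrac12\Lambda\sigma_i\xi_i^2&=\tfrac12(f_i\rho_i-a_i)\xi_i^2+(1-\rho_i)\xi_ie_iv_i,\\
-(\tfrac12S^2)'+\tfrac12\Lambda S^2&=-S\sum_ie_iv_i+\tfrac12\Lambda S^2 .
\end{aligned}$$
Adding these and completing the square gives
$$Q'-\Lambda Q=\frac r2S^2+\frac12\sum_ia_iu_i^2+\sum_i\rho_i\Big[e_i\Big(v_i-\frac{\xi_i}2\Big)^2+\frac{2f_i-e_i}4\,\xi_i^2\Big].$$

Every term on the right is nonnegative, by (9). On the other hand, $Q(0)=0$ and $Q(T)=-S(T)^2/2\le0$. So every term vanishes almost everywhere. In particular $\xi_i'=e_iv_i=e_i\xi_i/2$, and $\xi(0)=0$ gives $\xi\equiv0$. ∎

**Proof of Lemma 6, for $\gamma=3$:** View (8) as a linear system in $(\xi,\omega)$ with bounded coefficients. Its solutions with $\omega(T)=0$ satisfy $\xi(t)=\Xi(t)\xi(T)$, where $\Xi(T)=I$. We show that $\Xi(0)$ is invertible.

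Work on the maximal interval ending at $T$ on which $\Xi$ is invertible. There these solutions satisfy $v=-B\xi$ and $\omega=\Omega\xi$ for some matrices $B(t),\Omega(t)$. Let $E$ be the matrix with zero diagonal and all other entries equal to one, so that $u=E\xi$. A single subscript on a matrix denotes a row. Then
$$\Omega_j=E_j-\rho_jB_j,\qquad B(T)=E,\qquad\Omega(T)=0.$$

*The Riccati equations.* Differentiating $\rho_jv_j=\omega_j-u_j$ and using (8) gives
$$\rho_jv_j'=f_j\rho_jv_j+b_j(u_j+v_j)-\sum_{i\ne j}e_iv_i .$$
Put $\epsilon_i=e_i/a_i$, with $\epsilon_i=0$ if $a_i=0$. By (9), $\epsilon_i\in[0,1/2]$. Substitute $v=-B\xi$, $\omega=\Omega\xi$ and $\xi_i'=-e_iB_i\xi$ in the equations for $v_j'$ and $\omega_j'$. With a dot denoting $-d/dt$, we obtain
$$\dot B_j=-(f_j+e_jB_{jj})B_j+\frac{r_j}{\rho_j}(E_j-B_j)+\sum_{i\ne j}\frac{a_i}{\rho_j}\big(E_j+\epsilon_i\Omega_{ji}B_i-B_j\big), \tag{12}$$
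$$\dot\Omega_j=(a_j+e_jB_{jj})(E_j-\Omega_j)-r_j\Omega_j-\sum_{i\ne j}a_i\big(\Omega_j+\epsilon_i\Omega_{ji}B_i\big). \tag{13}$$
These form a closed system for $B$ and the off-diagonal entries of $\Omega$, which we now treat as independent variables.

*An invariant polytope.* Let $\mathcal P$ be defined by the following inequalities, in each of which different letters denote different indices:
$$0\le B_{jm}\le2,\qquad-\tfrac23\le B_{jj}\le1,\qquad-\tfrac23\le\Omega_{jm}\le1,\qquad2\Omega_{jm}-\Omega_{jl}\le2 .$$
It contains the terminal point. On $\mathcal P$, the bounds (9) give
$$a_j+e_jB_{jj}\ge f_j+e_jB_{jj}\ge0.$$
Also $\kappa_{im}:=\epsilon_iB_{im}\in[-\frac13,1]$ for all $i,m$. Hence $\Omega_{ji}\kappa_{im}\in[-\frac23,1]$ whenever $i\ne j$.

We check that the vector field does not point outward on any face. Each term of (12) is a nonnegative multiple of a target minus $B_j$. For an off-diagonal entry, the targets are $0$, $1$ and points of $[\frac13,2]$. For a diagonal entry, they are $0$ and points of $[-\frac23,1]$. All of these lie in the required intervals.

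The first two terms of (13) move $(\Omega_{jm})_{m\ne j}$ toward the all-ones vector and the zero vector. Both vectors satisfy the constraints. The $i$-th term of the sum contributes $a_i$ times $-\Omega_{jm}-\Omega_{ji}\kappa_{im}$ to $\dot\Omega_{jm}$. There are three kinds of faces.

- If $\Omega_{jm}=1$, this quantity is at most $-1+\frac23<0$.
- If $\Omega_{jm}=-\frac23$, the constraints force $|\Omega_{ji}|\le\frac23$ for all $i\ne j$. So the quantity is nonnegative.
- If $2\Omega_{jm}-\Omega_{jl}=2$, the corresponding combination is $-2+\Omega_{ji}(\kappa_{il}-2\kappa_{im})$. Since $\kappa_{il}-2\kappa_{im}\in[-\frac73,\frac53]$, it is at most $-2+\frac53<0$.

The vector field is measurable in time and locally Lipschitz in the state, uniformly in time. Let $\delta$ be the squared distance from the solution to $\mathcal P$. Comparing the field at the solution with the field at the nearest point of $\mathcal P$ gives $\dot\delta\le\text{const}\cdot\delta$ on compact subintervals. Since $\delta(T)=0$, the solution stays in $\mathcal P$. This is Nagumo's invariance argument.

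Thus $B$ is bounded on the maximal interval. There $\Xi'=-\operatorname{diag}(e)B\,\Xi$, so Liouville's formula bounds $\det\Xi$ away from zero. The interval is therefore all of $[0,T]$. Hence $\Xi(0)$ is invertible, and $\xi(0)=0$ implies $\xi(T)=0$. ∎
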